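\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\Nd}{\mathrm{N}_d}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Hess}{\mathrm{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the central limit theorem behind the\\
harmonic oscillator test for multivariate normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit laws of the harmonic oscillator test of D\"orr, Ebner and Henze derive from
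one Hilbert space central limit theorem for i.i.d.\ observations with a density, zero
mean, unit covariance matrix and a finite fourth moment. We give a short proof of this
theorem under the same assumptions. Subtracting a suitable quadratic polynomial from
the summands leaves the process unchanged and makes it insensitive, to first order, to
the empirical standardization. A single Taylor estimate then suffices. The same
identity yields the covariance kernel under normality. As a supplement, we show that
the test is consistent against every non-normal distribution with a density, without
any moment condition.
\end{abstract}

\section{Introduction}
Affine invariant tests for multivariate normality are usually computed from
empirically standardized data. Standardization destroys independence, and controlling
its effect is the laborious part of the asymptotic theory. Earlier treatments fall into
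three groups: \cite{R82,WR87} give general theorems on the substitution of estimated
parameters, \cite{HW97,DEH,DEH2} expand the empirical characteristic function or its
Laplacian term by term, and \cite{GPT,EEHOR} describe the effect, for normal data, as an
orthogonal projection. The tests themselves are surveyed in \cite{EH20}.

Our setting is that of D\"orr, Ebner and Henze \cite{DEH}. The random column vectors
$X,X_1,X_2,\ldots$ in $\R^d$, $d\ge1$, are independent and identically distributed
(i.i.d.). Throughout, their law $\PP^X$ has a Lebesgue density, and $n\ge d+1$. With
$\overline X_n=n^{-1}\sum_{j=1}^nX_j$, the matrix
$S_n=n^{-1}\sum_{j=1}^n(X_j-\overline X_n)(X_j-\overline X_n)^\top$ is then almost surely
invertible, see \cite{EP73}. Using the symmetric positive definite root, define the
scaled residuals and their empirical characteristic function by
\[
Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),\qquad
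\psi_n(t)=\frac1n\sum_{j=1}^n\exp(\ii t^\top Y_{n,j}).
\]
The characteristic function $\psi(t)=\exp(-\|t\|^2/2)$ of the standard normal law
$\Nd(0,\Id)$ is annihilated by the harmonic oscillator $-\Delta+\|t\|^2-d$. This fact
led the authors of \cite{DEH} to reject normality for large values of
\[
T_{n,a}=n\int|\Delta\psi_n(t)-\Delta\psi(t)|^2w_a(t)\dd t,\qquad
w_a(t)=\exp(-a\|t\|^2),
\]
where $a>0$ is fixed. Their main theorem is a Hilbert space central limit theorem for
$\Delta\psi_n$ under the condition $\E\|X\|^4<\infty$ (Theorem 3.3 of \cite{DEH}; we
always refer to the arXiv version). It underlies the limit laws of $T_{n,a}$ under
normality and under contiguous and fixed alternatives.

The only earlier proof known to us is the original one, which is also the model for
\cite{DEH2}. It splits the process into six sums. These are handled with auxiliary
bounds on $\sum_j\|Y_{n,j}-X_j\|^2$ and $\max_j\|Y_{n,j}-X_j\|$, a theorem on sample
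maxima from \cite{BN63}, an asymptotic expansion of $S_n^{-1/2}$ from \cite{HW97}, and a
chain of further approximations in two of the sums.

The proof given here needs none of these steps. The residuals have mean zero and
covariance matrix $\Id$ \emph{exactly}, so any linear function of $x$ and
$xx^\top-\Id$ may be subtracted from the summand at no cost. We choose this function in
such a way that the first-order effect of standardization has expectation zero. The
law of large numbers then removes that effect, and only the order of magnitude of
$S_n^{-1/2}-\Id$ matters.

The underlying principle is Neyman's orthogonalization \cite{N59}, which is used for
moment tests with estimated parameters in \cite{BM05,B19}. The closest result for
residual sums that we know is Lemma 3 of \cite{GPT}. It uses a Taylor expansion to
show that standardization acts as a projection, for finitely many test functions and
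univariate normal data. For the BHEP test in dimension $d$, the projection that removes
polynomials of degree at most two appears in Theorem 3.3 of \cite{EEHOR}. Our
contribution is to orthogonalize \emph{before} expanding, for an arbitrary law with a
finite fourth moment and in the Hilbert space norm. No result of the papers just named,
or of \cite{DEH}, is used in the proofs.

Section \ref{secclt} contains the complete proof of the main theorem. In Section
\ref{secnull} we compute the covariance kernel under normality. Sections
\ref{seccontig} and \ref{secfixed} treat alternatives, and Section \ref{secconcl} comments
on the scope of the method. Supplementary arguments, which the main theorem does not
need, are collected in Appendix \ref{secapp}. We write $\Hess$ for the Hessian,
$\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix,
$\tod$ for convergence in distribution, and
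\[
\CS^\pm(t,x)=\cos(t^\top x)\pm\sin(t^\top x),\qquad t,x\in\R^d.
\]

\section{The Hilbert space central limit theorem}\label{secclt}
In this section, $\E\|X\|^4<\infty$, $\E(X)=0$ and $\E(XX^\top)=\Id$. Let $\HH$ be the
real separable Hilbert space $L^2(\R^d,w_a(t)\dd t)$. We use two textbook facts on
i.i.d.\ centred random elements $\xi_j$ of $\HH$, see Section 7.7 of \cite{HE15}. If
$\E\|\xi_1\|_\HH<\infty$, then $n^{-1}\sum_{j=1}^n\xi_j\to0$ almost surely. If
$\E\|\xi_1\|_\HH^2<\infty$, then $n^{-1/2}\sum_{j=1}^n\xi_j$ converges in distribution to
a centred Gaussian element with the covariance of $\xi_1$.

Put $f_t(x)=\|x\|^2\CS^+(t,x)$ and $\mu(t)=\E f_t(X)$. The process to be studied is
\[
V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big(f_t(Y_{n,j})-\mu(t)\big),\qquad t\in\R^d.
\]
Let $b_t=\E[\nabla f_t(X)]$ and $M_t=\E[\nabla f_t(X)X^\top]$, and define
\begin{equation}\label{defv}
v_t(x)=f_t(x)-\mu(t)-b_t^\top x-\tfrac12\tr\big(M_t(xx^\top-\Id)\big).
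\end{equation}
Derivatives of $f_t$ and $v_t$ are always taken with respect to $x$. For some constant
$C$, the function $\kappa(t)=C(1+\|t\|)^2$, which belongs to $\HH$, satisfies
\begin{equation}\label{growth}
|v_t(x)|+\|\nabla v_t(x)\|+\|\Hess v_t(x)\|\le\kappa(t)(1+\|x\|)^2,\qquad t,x\in\R^d.
\end{equation}
Indeed, the product rule gives such a bound for $f_t$. Hence the coefficients
$\mu(t)$, $b_t$, $M_t$ of the quadratic polynomial $f_t-v_t$ are bounded by a multiple
of $(1+\|t\|)^2$.

\begin{prop}\label{propexact}
We have
\begin{equation}\label{exact}
V_n(t)=\frac1{\sqrt n}\sum_{j=1}^nv_t(Y_{n,j}).
\end{equation}
Moreover, $\E v_t(X)=0$, and for each symmetric matrix $B$ and each $c\in\R^d$,
\begin{equation}\label{orth}
\E\big[\nabla v_t(X)^\top(BX+c)\big]=0.
\end{equation}
\end{prop}

\begin{proof}
The last two terms of \eqref{defv} average to zero under any law with mean $0$ and
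covariance matrix $\Id$. Both $\PP^X$ and the empirical law of the residuals are of this
kind, which gives the first two claims. Since
$\nabla v_t(x)=\nabla f_t(x)-b_t-\frac12(M_t+M_t^\top)x$, we have $\E\nabla v_t(X)=0$ and
$\E[X\nabla v_t(X)^\top]=\frac12(M_t^\top-M_t)$. Thus the left-hand side of \eqref{orth}
equals $\frac12\tr(B(M_t^\top-M_t))$, which vanishes because $B$ is symmetric.
\end{proof}

The residuals in \eqref{exact} can now be replaced by the observations.

\begin{prop}\label{propapprox}
Let $\widetilde V_n(t)=n^{-1/2}\sum_{j=1}^nv_t(X_j)$. Then
$\|V_n-\widetilde V_n\|_\HH=o_\PP(1)$.
\end{prop}

\begin{proof}
By Chebyshev's inequality, $\overline X_n$ and
$S_n-\Id=n^{-1}\sum_j(X_jX_j^\top-\Id)-\overline X_n\overline X_n^\top$ are
$O_\PP(n^{-1/2})$. So is $S_n^{-1/2}-\Id$, since $|\lambda^{-1/2}-1|\le|\lambda-1|$ for
each eigenvalue $\lambda\ge1/2$. Fix a basis $e_1,\ldots,e_N$ of the vector space of maps
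$x\mapsto Bx+c$ with symmetric $B$, scaled so that $\|e_k(x)\|\le1+\|x\|$. Then
\[
Y_{n,j}-X_j=(S_n^{-1/2}-\Id)X_j-S_n^{-1/2}\overline X_n=\sum_{k=1}^N\theta_{n,k}\,e_k(X_j),
\]
where the $\theta_{n,k}$ do not depend on $j$, and
$\varepsilon_n:=\sum_k|\theta_{n,k}|=O_\PP(n^{-1/2})$. Taylor's formula, applied to
\eqref{exact}, gives
\begin{equation}\label{taylor}
V_n(t)-\widetilde V_n(t)=\sum_{k=1}^N\sqrt n\,\theta_{n,k}\,
\bigg\{\frac1n\sum_{j=1}^n\nabla v_t(X_j)^\top e_k(X_j)\bigg\}+R_n(t).
\end{equation}
Each term in braces is a mean of i.i.d.\ random elements of $\HH$, which are integrable
by \eqref{growth} and centred by \eqref{orth}. It therefore tends to zero in $\HH$
almost surely, while $\sqrt n\,\theta_{n,k}=O_\PP(1)$. As for the remainder, we have
$\|Y_{n,j}-X_j\|\le\varepsilon_n(1+\|X_j\|)$, and thus
$1+\|x\|\le(1+\varepsilon_n)(1+\|X_j\|)$ on the segment from $X_j$ to $Y_{n,j}$. The bound
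on the Hessian in \eqref{growth} yields
\[
\|R_n\|_\HH\le\|\kappa\|_\HH\,\sqrt n\,\varepsilon_n^2(1+\varepsilon_n)^2\,
\frac1n\sum_{j=1}^n(1+\|X_j\|)^4=O_\PP(n^{-1/2}).\qedhere
\]
\end{proof}

It remains to write $v_t$ in the form used in \cite{DEH}. Let
$\psi_X^\pm(t)=\E\,\CS^\pm(t,X)$. We have
$\nabla f_t(x)=2\,\CS^+(t,x)x+\|x\|^2\CS^-(t,x)t$, and the gradient of $\CS^\pm(t,x)$ with
respect to $t$ is $\pm\CS^\mp(t,x)x$. Differentiation under the expectation gives
\begin{equation}\label{coeff}
\begin{gathered}
\mu(t)=-\tr\Hess\psi_X^+(t),\qquad b_t=-2\nabla\psi_X^-(t)-\Delta\psi_X^-(t)\,t,\\
M_t=-2\Hess\psi_X^+(t)-t\,\big(\nabla\Delta\psi_X^+(t)\big)^\top,
\end{gathered}
\end{equation}
so that \eqref{defv} reads
\begin{equation}\label{explicit}
\begin{split}
v_t(x)={}&\|x\|^2\CS^+(t,x)+\tfrac12t^\top(xx^\top-\Id)\nabla\Delta\psi_X^+(t)\\
&+\big(2\nabla\psi_X^-(t)+\Delta\psi_X^-(t)\,t\big)^\top x+x^\top\Hess\psi_X^+(t)\,x.
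\end{split}
\end{equation}
This is the function $v(t,x)$ of \cite{DEH}, and we arrive at their Theorem 3.3.

\begin{theorem}\label{thmmain}
If $\E\|X\|^4<\infty$, $\E(X)=0$ and $\E(XX^\top)=\Id$, then $V_n\tod V$ in $\HH$. The
limit $V$ is centred Gaussian with covariance kernel
\[
L(s,t)=\E[v_s(X)v_t(X)],\qquad s,t\in\R^d,
\]
where $v_t$ is given by \eqref{explicit}.
\end{theorem}

\begin{proof}
The summands of $\widetilde V_n$ are i.i.d., centred by Proposition \ref{propexact}, and
square integrable in $\HH$ by \eqref{growth}. Hence $\widetilde V_n\tod V$. Now apply
Proposition \ref{propapprox} and Slutsky's lemma.
\end{proof}

\section{The limit law of $T_{n,a}$ under normality}\label{secnull}
Put $m(t)=-\Delta\psi(t)=(d-\|t\|^2)\psi(t)$ and
\[
Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big(f_t(Y_{n,j})-m(t)\big).
\]
The real part of $\sqrt n(\Delta\psi-\Delta\psi_n)$ is even, its imaginary part is odd,
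and their sum is $Z_n$. Therefore $T_{n,a}=\|Z_n\|_\HH^2$. The next result is Theorem 4.1
of \cite{DEH}. There the kernel comes from a long computation of Gaussian moments,
which identity \eqref{orth} allows us to avoid.

\begin{theorem}\label{thmnull}
Let $X$ be nondegenerate normal, and write $d_k=d+k$.
\begin{enumerate}
\item[a)] We have $Z_n\tod Z$ in $\HH$, where $Z$ is centred Gaussian. In terms of
$p=\|s\|^2$, $q=\|t\|^2$ and $r=s^\top t$, its covariance kernel is
\begin{align*}
K(s,t)={}&\psi(s-t)\big((\|s-t\|^2-d_2)^2-2d_2\big)\\
&-\psi(s)\psi(t)\big\{\tfrac12r^2(p-d_4)(q-d_4)+r(p-d_2)(q-d_2)\\
&\hspace{25mm}+p^2+q^2+pq-2d_2(p+q)+dd_2\big\}.
\end{align*}
\item[b)] We have $T_{n,a}\tod\|Z\|_\HH^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity of the norm, it suffices to prove a). By Proposition \ref{propred}, we may
take $X\sim\Nd(0,\Id)$. Then $\psi_X^\pm=\psi$, and \eqref{coeff} becomes
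\begin{equation}\label{coeffnull}
\mu=m,\qquad b_t=(d_2-q)\psi(t)\,t,\qquad M_t=\psi(t)\big(2\Id-(d_4-q)tt^\top\big).
\end{equation}
Thus $Z_n=V_n$, and in view of Theorem \ref{thmmain} we have to show that $L=K$. If $g$
is smooth and grows at most polynomially together with its gradient, integration by
parts gives
\[
\E\big[\nabla g(X)^\top(BX+c)\big]=\E\big[g(X)(X^\top BX-\tr B+c^\top X)\big].
\]
Take $g=v_t$. By Proposition \ref{propexact}, $v_t$ is then orthogonal in $L^2(\PP^X)$ to
every polynomial of degree at most two, and in particular to $f_s-v_s$. Using this, and
then taking $g=f_s$, $B=M_t/2$ and $c=b_t$, we obtain
\[
L(s,t)=\E[f_s(X)v_t(X)]
=\E[f_s(X)f_t(X)]-m(s)m(t)-b_s^\top b_t-\tfrac12\tr(M_sM_t).
\]
Since $\CS^+(s,x)\CS^+(t,x)=\cos((s-t)^\top x)+\sin((s+t)^\top x)$ and $X$ is symmetric,
the first term equals $(\Delta^2\psi)(s-t)$, which is the first line of $K$. By
\eqref{coeffnull}, the three subtracted terms are $\psi(s)\psi(t)$ times
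\[
(d-p)(d-q),\qquad r(d_2-p)(d_2-q),\qquad
2d-p(d_4-p)-q(d_4-q)+\tfrac12r^2(d_4-p)(d_4-q).
\]
These add up to the expression in braces.
\end{proof}

\section{Contiguous alternatives}\label{seccontig}
Let $\varphi$ be the density of $\Nd(0,\Id)$, and let $g$ be bounded and measurable with
$\int g\varphi\dd x=0$. Proposition \ref{propapprox} also yields Theorem 5.1 and
Corollary 5.2 of \cite{DEH}.

\begin{theorem}\label{thmcontig}
Suppose that, for all large $n$, the $n$th sample is i.i.d.\ with density
$(1+g/\sqrt n)\varphi$. Put $\eta(t)=\int v_t(x)g(x)\varphi(x)\dd x$, where $v_t$ is
formed under $\Nd(0,\Id)$. Then $Z_n\tod Z+\eta$ and $T_{n,a}\tod\|Z+\eta\|_\HH^2$.
\end{theorem}

The proof is a routine change of measure, see Appendix \ref{secapp}.

\section{Fixed alternatives and consistency}\label{secfixed}
Under the assumptions of Theorem \ref{thmmain}, let $z=\mu-m$. Since
$Z_n=V_n+\sqrt n\,z$, we have, as in \cite{BEH17,DEH},
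\[
\sqrt n\Big(\frac{T_{n,a}}n-\|z\|_\HH^2\Big)
=2\langle V_n,z\rangle_\HH+\frac1{\sqrt n}\|V_n\|_\HH^2.
\]
The right-hand side converges in distribution to $2\langle V,z\rangle_\HH$, which is
Theorem 6.5 of \cite{DEH}.

\begin{corollary}
If $\E\|X\|^4<\infty$, $\E(X)=0$ and $\E(XX^\top)=\Id$, then
$\sqrt n(T_{n,a}/n-\|z\|_\HH^2)\tod\mathrm N(0,\sigma_a^2)$, where
$\sigma_a^2=4\iint L(s,t)z(s)z(t)w_a(s)w_a(t)\dd s\dd t$.
\end{corollary}

In \cite{DEH}, consistency is proved if $\E\|X\|^4<\infty$ and conjectured without this
condition. The next result confirms the conjecture within the standing assumption of a
density. Its counterpart for the BHEP test is due to Cs\"org\H{o} \cite{C89}.

\begin{theorem}\label{thmcons}
If $\PP^X$ has a density and is not normal, then $\liminf_{n\to\infty}T_{n,a}/n>0$ almost
surely.
\end{theorem}

This is proved in Appendix \ref{secapp}. At a fixed level, the critical values remain
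bounded by Theorem \ref{thmnull}, so the power tends to one against every such law.

\section{Concluding remarks}\label{secconcl}
In Propositions \ref{propexact} and \ref{propapprox}, the form of $f_t$ enters only through
\eqref{growth}. Under the same assumptions on $X$, Theorem \ref{thmmain} therefore holds,
with $v_t$ given by \eqref{defv}, for each jointly measurable family of $C^2$ functions
$f_t$ that obeys a bound of the form \eqref{growth} with some $\kappa\in\HH$. This includes
the summand $\CS^+(t,x)$ of the BHEP test \cite{HW97} and the summand
$(\|x\|^2+\|t\|^2-d)\CS^+(t,x)$ of \cite{DEH2}.

\appendix
\section{Supplementary proofs and an auxiliary result}\label{secapp}
The statistic $T_{n,a}$ is affine invariant, but the process $Z_n$ is invariant only up
to a random orthogonal map of its argument. This map does not affect the limit.

\begin{prop}\label{propred}
Let $X_j=\Sigma^{1/2}X_j^0+\nu$, where $\Sigma$ is positive definite and the $X_j^0$ are
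i.i.d.\ $\Nd(0,\Id)$. Mark quantities computed from the $X_j^0$ by a superscript $0$. If
$Z_n^0\tod Z$, then $Z_n\tod Z$.
\end{prop}

\begin{proof}
Since $S_n=\Sigma^{1/2}S_n^0\Sigma^{1/2}$, the matrix
$U_n=S_n^{-1/2}\Sigma^{1/2}(S_n^0)^{1/2}$ is orthogonal, and $U_n\to\Id$ almost surely. We
have $Y_{n,j}=U_nY_{n,j}^0$ and thus $Z_n(t)=Z_n^0(U_n^\top t)$. For orthogonal $U$ and
$h\in\HH$, the map $(U,h)\mapsto h(U^\top\cdot)$ is jointly continuous. Indeed, it is
isometric in $h$, and it is continuous in $U$ for $h$ in the dense set of continuous
functions with compact support. The continuous mapping theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcontig}]
Let $P_n$ and $Q_n$ be the laws of the sample under $\Nd(0,\Id)$ and under the
alternative, and let $X\sim\Nd(0,\Id)$. Under $P_n$, the likelihood ratio has second
moment $(1+\E g^2(X)/n)^n$. The Cauchy--Schwarz inequality gives
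$Q_n(A)^2\le\exp(\E g^2(X))P_n(A)$ for each event $A$. Hence both the tightness of
$(\widetilde V_n)$ and the convergence $\|Z_n-\widetilde V_n\|_\HH\to0$ in probability pass
from $P_n$ to $Q_n$. For $h\in\HH$, put $\xi=\int v_t(X)h(t)w_a(t)\dd t$. Since
$\E\xi=\E g(X)=0$ and $\E\xi^2<\infty$,
\[
\int e^{\ii\langle\widetilde V_n,h\rangle_\HH}\dd Q_n
=\Big(\E\Big[e^{\ii\xi/\sqrt n}\Big(1+\frac{g(X)}{\sqrt n}\Big)\Big]\Big)^n
=\Big(1+\frac{\ii\,\E[\xi g(X)]-\frac12\E\xi^2+o(1)}n\Big)^n.
\]
As $\E[\xi g(X)]=\langle\eta,h\rangle_\HH$, the limit is
$\E\exp(\ii\langle Z+\eta,h\rangle_\HH)$. Together with tightness, this gives
$\widetilde V_n\tod Z+\eta$ under $Q_n$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcons}]
Almost surely, $S_n$ is invertible for all $n\ge d+1$ and the empirical law of
$X_1,\ldots,X_n$ converges weakly to $\PP^X$. Fix such an outcome, and suppose that
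$T_{n,a}/n\to0$ along a subsequence. We show that $\PP^X$ is normal. All limits are taken
along this subsequence, which we thin out when necessary. In particular, we may assume
that $\Delta\psi_n\to\Delta\psi$ almost everywhere.

Let $h$ be smooth with compact support in $\R^d\setminus\{0\}$. By Fourier inversion,
$h(x)=\|x\|^2\int e^{\ii t^\top x}k(t)\dd t$ for some integrable $k$. Since
$|\Delta\psi_n|\le n^{-1}\sum_j\|Y_{n,j}\|^2=d$, dominated convergence gives
\[
\frac1n\sum_{j=1}^nh(Y_{n,j})=-\int k\,\Delta\psi_n\dd t\ \longrightarrow\
-\int k\,\Delta\psi\dd t=\int h\varphi\dd x.
\]
So the empirical law of the residuals converges vaguely on $\R^d\setminus\{0\}$ to
$\Nd(0,\Id)$. The limit gives this set mass one, so the convergence is weak on $\R^d$, and
$\psi_n\to\psi$ locally uniformly.

The empirical characteristic function of the observations is
$\phi_n(t)=\exp(\ii t^\top\overline X_n)\psi_n(S_n^{1/2}t)$, and it converges locally
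uniformly to the characteristic function of $X$. Let $\lambda_n$ be the largest
eigenvalue of $S_n^{1/2}$, with unit eigenvector $u_n$. If $\lambda_n\to\infty$ along a
further subsequence, then $|\phi_n(u_n/\lambda_n)|=|\psi_n(u_n)|$ would tend both to $1$ and
to $e^{-1/2}$. Hence $(S_n)$ is bounded, and we may assume that $S_n\to\Sigma$. The
empirical law of the vectors $X_j-\overline X_n$ then converges to the possibly
degenerate law $\Nd(0,\Sigma)$, and its translate by $\overline X_n$ converges to $\PP^X$.
Both sequences of laws are tight, so $(\overline X_n)$ is bounded, and we may assume that
$\overline X_n\to\nu$. It follows that $\PP^X=\Nd(\nu,\Sigma)$, and $\Sigma$ is nonsingular
because $\PP^X$ has a density.
\end{proof}

\end{document}
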